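# Spectral Rotation Has Approximation Exponent 1/4 Under the Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral rotation converts a $D\times K$ spectral embedding $U$ into cluster labels by minimizing the residual $\|Q-UR\|_F^2$, or equivalently by maximizing the alignment $\mathrm{Tr}(Q^\top UR)$. The error bound of Zhang and Wang for fair spectral clustering assumes that the residual is minimized within a factor $1+\epsilon$. We determine how accurately this step can be solved in the worst case, with $K$ part of the input. If $D\ge4K$ and $\epsilon\ge16\sqrt{K/D}$, every labeling satisfies the assumption, so their bound is false as stated. If $\epsilon=c\sqrt{K/D}$ for a small constant $c$, satisfying it is NP-hard. For the alignment, we give a deterministic algorithm with approximation ratio $O(K^{1/4}\sqrt{\ln K})$. Under the standard planted clique conjecture, no polynomial-time algorithm achieves $K^{1/4-\delta}$ for any fixed $\delta>0$, even on exact fair embeddings of weighted graphs. The proof hides linearly many overlapping dense subgraphs in one random graph.

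## I. Introduction

Spectral clustering (SC) embeds the nodes of a graph in $\mathbb R^K$ and then rounds the embedding to $K$ clusters. A common rounding method is spectral rotation [1], [2], which looks for an orthonormal basis whose vectors point at the clusters. Zhang and Wang [3] use it in an end-to-end model of fair spectral clustering (FSC). Their misclassification bound assumes a $(1+\epsilon)$-approximate rotation, by analogy with the approximate $k$-means step in [4], [5].

This assumption raises three questions. (i) For which $\epsilon$ does it constrain the labels? (ii) Can it be met efficiently for those $\epsilon$? (iii) If it cannot, what is the best guarantee that any polynomial-time rotation method can offer?

Our contributions are the following.

- We locate the threshold of the assumption at $\epsilon=\Theta(\sqrt{K/D})$. Above it the assumption is vacuous, which yields a counterexample to Proposition 1 of [3]. Below it the assumption is NP-hard to satisfy.
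- We prove, under the planted clique conjecture, that the optimal alignment cannot be estimated within $K^{1/4-\delta}$ in polynomial time. This is our main result.
- We give a greedy algorithm that attains the ratio $6K^{1/4}\sqrt{\ln(K+1)}$ on every input, so the exponent $1/4$ is tight.
- As a tool, we construct an $n$-vertex graph containing $\Theta(n)$ planted subgraphs of size $n^{1/2-\alpha}$ and edge bias $\Omega(n^{-2\alpha})$, for any small fixed $\alpha>0$. Under the same conjecture, no efficient test distinguishes it from $G(n,1/2)$ with constant advantage.

The hardness results concern worst-case graphs. They do not say that rotation is hard on the block model studied in [3].

**Organization:** Section II reviews earlier work, and Section III gives background. Section IV states the lower bounds, Section V presents the algorithm, and Section VI concludes. The longer proofs are in the appendices.

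**Notations:** For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The rows of $U$ are $u_i$ and the columns of $R$ are $r_k$. We write $a_+=\max(a,0)$, and "w.h.p." means with probability $1-o(1)$. Throughout, $D\ge K\ge2$.

## II. Related Work

### A. Discretization Methods for (Fair) SC

The methods of [1]–[3] alternate between the labels and the rotation, with no approximation guarantee. Damle, Minden and Ying [6] obtain a rotation from a column-pivoted QR factorization, and analyze it when the embedding is close to an indicator or orthogonal cone structure. Sinop [7] rounds subspaces with a guarantee for a different objective, a distance in spectral norm. We know of no earlier hardness result for spectral rotation, and no worst-case ratio better than the immediate $O(\sqrt K)$.

Our algorithm shares its sequential orthogonalization with [6] but uses a different pivot rule. Its analysis adapts the greedy charging argument of [8]. Polynomial approximation ratios have also been studied for the $2\to q$ norm [9], where one seeks a single direction rather than a basis.

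### B. Lower Bounds From Planted Clique

The planted clique problem goes back to [10], [11]. Hirahara and Shimizu [12] amplify small success probabilities for it. Nagda and Raghavendra [13] show that, under the conjecture, efficient tests do essentially no better than low-degree polynomials. They also make a single planted clique harder to detect by matching low-degree moments. Lemmas 3 and 4 below adapt these ideas to edge noise, and we include their proofs.

Our addition is a local correction step that allows the planting to be repeated $\Theta(n)$ times in the same graph. For comparison, the sum-of-squares lower bound of [14] treats disjoint cliques whose total size is below $\sqrt n$. Our passage from vertices to vertex pairs is in the spirit of graph products [15], and it produces a row product matrix in the sense of [16].

## III. Background

### A. Fair Spectral Embedding

Let $L$ be the Laplacian of a weighted graph whose $D$ nodes form $S$ sensitive groups $\mathcal D_1,\dots,\mathcal D_S$. Let $F$ have columns $\mathbf 1_{\mathcal D_a}-(|\mathcal D_a|/D)\mathbf 1$ for $a<S$. FSC [4] solves
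$$\min_U\ \mathrm{Tr}(U^\top LU)\quad\text{s.t.}\quad U^\top U=I,\ \ F^\top U=0. \tag{1}$$
We call a solution $U\in\mathbb R^{D\times K}$ of (1) a *fair embedding*. The number $S\ge2$ is any fixed constant.

### B. Spectral Rotation

A pair $(Q,R)$ is *feasible* if $Q\in\{0,1\}^{D\times K}$ has one nonzero entry per row and $R$ is orthogonal. As in the label update of [3], clusters may be empty. The *alignment* of the pair is $\Phi(Q,R)=\mathrm{Tr}(Q^\top UR)$. When $U^\top U=I$,
$$\|Q-UR\|_F^2=D+K-2\Phi(Q,R). \tag{2}$$

**Assumption 1** ([3]). The computed pair satisfies $\|\widehat Q-U\widehat R\|_F^2\le(1+\epsilon)\min_{Q,R}\|Q-UR\|_F^2$.

For an arbitrary $U\in\mathbb R^{D\times K}$, the optimal alignment is
$$\Phi^*(U)=\max_Q\|Q^\top U\|_*=\max_R\sum_i\max_k\langle u_i,r_k\rangle. \tag{3}$$
By (3), stacking $T$ copies of $U$ multiplies $\Phi^*$ by $T$, and
$$|\Phi^*(U)-\Phi^*(U')|\le\sum_i\|u_i-u_i'\|. \tag{4}$$
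In our reductions, real numbers are supplied to polynomially many bits. By (4), this does not affect the gaps.

For $B=[b_1,\dots,b_K]\in\mathbb R^{K\times K}$, put $\Phi_+(B)=\sum_i\max_k\langle u_i,b_k\rangle_+$.

**Lemma 1.** *Given $B$ with $\|B\|_2\le1$, one can compute a feasible pair with $\Phi(Q,R)\ge\Phi_+(B)/2$.*

*Proof.* Give each row with a positive term in $\Phi_+(B)$ its maximizing label. Let $k_0$ be the label with the smallest total contribution, and give it to all remaining rows. Let $B'$ be $B$ with column $k_0$ set to zero. Then $\|B'\|_2\le 1$, so
$$\|Q^\top U\|_*\ge\mathrm{Tr}(Q^\top UB')\ge(1-1/K)\Phi_+(B).$$
An SVD of $Q^\top U$ gives an $R$ attaining the nuclear norm. ∎

The next lemma turns any contraction into a fair embedding. For $Y$ with $K-1$ columns, we write $\Phi^*(Y)$ for $\Phi^*([\,0,\ Y\,])$.

**Lemma 2.** *Let $Y\in\mathbb R^{N\times(K-1)}$ satisfy $\|Y\|_2\le1$. Let $N'=N+2(K-1)$, and let $T$ be a multiple of $S$. In time polynomial in $D=TN'$, one can construct a fair embedding $U\in\mathbb R^{D\times K}$ with*
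$$\big|\Phi^*(U)/\sqrt T-\Phi^*(Y)\big|\le2\sqrt{N'}+2K.$$

*Proof.* Let $\bar Y=(I-\mathbf 1\mathbf 1^\top/N)Y$ and $E=\big((I-\bar Y^\top\bar Y)/2\big)^{1/2}$. Stack $\bar Y$, $E$ and $-E$, and prepend the column $\mathbf 1/\sqrt{N'}$. The resulting matrix $U_0$ has orthonormal columns.

Apply (4) to $U_0$ and $[\,0,\ Y\,]$ padded with zero rows. The new column costs $\sqrt{N'}$, centering costs $\|Y^\top\mathbf 1\|\le\sqrt N$, and the new rows cost at most $2K$.

Let $U$ stack $T$ copies of $U_0/\sqrt T$, with $T/S$ copies in each sensitive group. Then $U^\top U=I$, $F^\top U=0$ and $\Phi^*(U)=\sqrt T\,\Phi^*(U_0)$. Define
$$L=I-\tfrac1D\mathbf 1\mathbf 1^\top-\tfrac1{2D}\Pi,\qquad \Pi=UU^\top-\tfrac1D\mathbf 1\mathbf 1^\top .$$
The projector $\Pi$ has entries in $[-1,1]$, so $L$ has negative off-diagonal entries. Also $L\mathbf 1=0$, so $L$ is a Laplacian. Its eigenvalues are below $1$ on the range of $U$ and equal to $1$ on the orthogonal complement. Hence $U$ solves (1), uniquely up to rotation. ∎

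### C. Planted Clique

**Assumption 2** (planted clique conjecture). Fix any $\alpha\in(0,1/2)$. No randomized polynomial-time test distinguishes, with error probabilities tending to zero, between $G(n,1/2)$ and $G(n,1/2)$ with a clique planted on $\lceil n^{1/2-\alpha}\rceil$ uniformly chosen vertices.

## IV. Lower Bounds

In this section, we first examine Assumption 1. We then introduce a planting process and use it to build embeddings whose alignment is hard to approximate.

### A. What Does Assumption 1 Guarantee?

**Proposition 1.** *Let $\kappa=\sqrt{K/D}$.*

*(i) If $U^\top U=I$, $\kappa\le1/2$ and $\epsilon\ge16\kappa$, every feasible pair satisfies Assumption 1.*

*(ii) There is an absolute constant $c>0$ such that, given a fair embedding, it is NP-hard to find a pair with $\Phi\ge\Phi^*-c\sqrt{DK}$. Consequently, it is NP-hard to satisfy Assumption 1 with $\epsilon=c\kappa$. It is also NP-hard to minimize the rescaled residual $\|\kappa Q-UR\|_F^2$ within a factor $1+c$.*

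*Proof.* Since $\|Q\|_F=\sqrt D$ and $\|UR\|_F=\sqrt K$, every residual lies between $D(1-\kappa)^2$ and $D(1+\kappa)^2$. The ratio of these bounds is $1+4\kappa/(1-\kappa)^2\le1+16\kappa$, which proves (i). Part (ii) is proved in Appendix A. ∎

**Remark 1.** Part (i) contradicts Proposition 1 of [3] as stated. Take $K=S=2$, fix $\epsilon$ and the block model probabilities, and let the estimated Laplacian equal the true one. That proposition then promises $O(\ln D)$ misclassified nodes. Yet for large $D$, labeling each node by its sensitive group satisfies Assumption 1. This labeling misclassifies $D/2$ nodes and has balance zero.

The cause is a mismatch of scale. Lemma 2 of [3] concerns a matrix with unit rows, but is applied to one with rows of length $\kappa$. The rescaled residual removes the mismatch, and part (ii) shows that it then cannot be approximated arbitrarily well in general, unless P = NP.

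The constant $D+K$ in (2) thus hides the quality of a solution. From now on we measure approximation by the alignment.

### B. The Proposed Planting Process

Fix $\alpha\in(0,1/30]$ and set
$$s=\lceil n^{1/2-\alpha}\rceil,\quad p=s/n,\quad\rho=n^{-\alpha},\quad\theta=\rho^2,\quad d=\lceil6/\alpha\rceil .$$
Note that $np^2=O(n^{-2\alpha})$. Let $\mathcal E$ be the set of vertex pairs, and encode a graph as $x\in\{\pm1\}^{\mathcal E}$. For $H\subseteq\mathcal E$, let $\chi_H=\prod_{e\in H}x_e$, and let $v(H)$ be the number of vertices that $H$ touches. We write $f^{\le d}$ for the part of the Fourier expansion of $f$ with $|H|\le d$.

*1) Planting:* A *$\tau$-planting* chooses a uniform set of $s$ vertices and sets each pair inside it to $+1$ independently with probability $\tau$. Applied to a uniform graph, it gives a law $\mathbb P_\tau$ with expectation $\mathbb E_\tau$. Its density relative to the uniform law $\mathbb P_0$ is
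$$\Lambda_\tau=\sum_H\tau^{|H|}p_{v(H)}\chi_H, \tag{5}$$
where $p_v\le p^v$ is the probability that the set contains $v$ given vertices. The planted clique law is $\mathbb P_1$.

*2) Correction:* Repeated plantings are easy to detect, for example by counting edges. We cancel their effect on all low-degree statistics by flipping single pairs. Define
$$\psi_e=\sum_{H\ni e,\ |H|\le d}\frac{\theta^{|H|}p_{v(H)}}{|H|}\,\chi_H,\qquad\text{so that}\qquad\sum_e\psi_e=\Lambda_\theta^{\le d}-1. \tag{6}$$
Let $\beta=2\theta p^2$, and let $\bar\psi_e$ be $\psi_e$ clipped to $[-\beta,\beta]$. A *correction* visits a uniform pair $e$ and flips it with probability $\bar\psi_e(x)_+/\beta$.

*3) The process:* Put $\nu=1/(1+\beta|\mathcal E|)$. Start from $\mathbb P_0$ and take $J=\lfloor n/(4\nu)\rfloor$ steps. Independently, each step is a $\theta$-planting with probability $\nu$ and a correction otherwise. The process runs in polynomial time. Let $\mathbb Q$ be the law of the final graph.

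**Proposition 2.** *Under Assumption 2, no randomized polynomial-time test has acceptance probabilities under $\mathbb Q$ and $\mathbb P_0$ that differ by at least a positive constant for all large $n$.*

*Proof.* The idea is that one step from $\mathbb P_0$ leaves the low-degree moments essentially unchanged, and efficient tests cannot see the remainder. See Appendix B. ∎

The process performs about $n/4$ plantings, but visits a given pair with probability only $o(\theta)$. The corrections are therefore too rare to erase the planted subgraphs, as inequality (12) in Appendix C makes precise.

### C. The Hard Embeddings

Fix disjoint vertex sets $\mathcal V_1,\mathcal V_2,\mathcal V_3$ of size $m=\lfloor n/3\rfloor$, and let $K=m+1$. From a graph $x$, form the matrix $Y\in\{\pm1\}^{m^2\times m}$ with rows
$$y_{ij}=(x_{iw}x_{jw})_{w\in\mathcal V_3},\qquad(i,j)\in\mathcal V_1\times\mathcal V_2. \tag{7}$$

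Each planted set creates a cluster of order $s^2$ rows. Their average projection on a common direction is of order $\theta^2\sqrt s=n^{1/4-O(\alpha)}$. One cluster covers too few of the $m^2$ rows to influence $\Phi^*$, which is why we need $\Theta(n)$ plantings. Under $\mathbb P_0$, the optimal alignment per row turns out to be polylogarithmic.

**Proposition 3.** *Under Assumption 2, for every fixed $\delta\in(0,1/4)$, no randomized polynomial-time algorithm outputs a number in $[K^{-1/4+\delta}\Phi^*(U),\ \Phi^*(U)]$ with probability at least $2/3$ for every fair embedding $U$. This holds already for $D=S(K^2-1)$. In particular, no such algorithm finds a feasible pair with approximation ratio $K^{1/4-\delta}$.*

*Proof.* We bound $\Phi^*(Y)$ under $\mathbb P_0$ and under $\mathbb Q$, and then apply Lemma 2 and Proposition 2. See Appendix C. ∎

## V. A Matching Algorithm

### A. Greedy Rotation

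The algorithm builds a basis one vector at a time. The number $h_i$ records the best projection that row $i$ has received so far.

> **Algorithm 1.** Input: $U\in\mathbb R^{D\times K}$.
>
> 1. Set $P_1=I$ and $h_i=0$ for all $i$.
> 2. For $t=1,\dots,K$:
>    - Take as candidates the vectors $P_tu_j/\|P_tu_j\|$ with $P_tu_j\ne0$. If there are none, take any unit vector in the range of $P_t$.
>    - Choose a candidate $b_t$ maximizing the gain $g_t=\sum_i(\langle u_i,b_t\rangle-h_i)_+$.
>    - Set $h_i\leftarrow\max(h_i,\langle u_i,b_t\rangle)$ and $P_{t+1}=P_t-b_tb_t^\top$.
> 3. Among $B=[b_1,\dots,b_K]$, $I$ and $-I$, take the matrix with the largest $\Phi_+$ and round it by Lemma 1.

### B. Approximation and Complexity Analysis

**Proposition 4.** *For every $U\in\mathbb R^{D\times K}$, Algorithm 1 returns a feasible pair with*
$$\Phi(Q,R)\ge\frac{\Phi^*(U)}{6K^{1/4}\sqrt{\ln(K+1)}}.$$
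*It uses $O(D^2K)$ arithmetic operations and one $K\times K$ SVD.*

*Proof.* Let $h_i$ denote the final values, so that $\Phi_+(B)=\sum_tg_t=\sum_ih_i$. Take an optimal pair, with clusters $\mathcal C_k$ and basis $r_k$. Put
$$z_k=\sum_{i\in\mathcal C_k}u_i,\qquad w_k=\sum_{i\in\mathcal C_k}\|u_i\|,\qquad W=\sum_kw_k,$$
and read $0/0$ as $0$.

We have $\sum_{j\in\mathcal C_k}\langle P_tu_j,z_k\rangle=\|P_tz_k\|^2$ and $\sum_{j\in\mathcal C_k}\|P_tu_j\|\le w_k$. So if $P_tz_k\neq0$, some candidate $b$ at step $t$ has $\langle b,z_k\rangle\ge\|P_tz_k\|^2/w_k$. Hence, for all $t$ and $k$,
$$g_t\ge\|P_tz_k\|^2/w_k-\sum_{i\in\mathcal C_k}h_i .$$
Sum these inequalities with the doubly stochastic weights $\pi_{tk}=\langle b_t,r_k\rangle^2$. Writing $\sigma_{tk}=\sum_{t'\le t}\pi_{t'k}$, we get
$$\sum_k\frac{G_k}{w_k}\le2\Phi_+(B),\qquad G_k:=\sum_t\pi_{tk}\|P_tz_k\|^2=\sum_t\sigma_{tk}\langle b_t,z_k\rangle^2. \tag{8}$$

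Expand $\langle z_k,r_k\rangle$ in the basis $b_t$ and apply Cauchy–Schwarz:
$$\langle z_k,r_k\rangle^2\le\Big(G_k+\frac{\|z_k\|^2}{K}\Big)\sum_t\frac{\pi_{tk}}{\sigma_{tk}+1/K}\le\Big(G_k+\frac{w_k^2}{K}\Big)\ln(K+1).$$
The last step bounds the sum by $\int_0^1(y+1/K)^{-1}dy$. A second use of Cauchy–Schwarz and (8) give
$$(\Phi^*)^2\le W\sum_k\frac{\langle z_k,r_k\rangle^2}{w_k}\le W\Big(2\Phi_+(B)+\frac WK\Big)\ln(K+1).$$

Let $A$ be the value selected in step 3. Then
$$2A\ge\Phi_+(I)+\Phi_+(-I)\ge\sum_i\|u_i\|_\infty\ge W/\sqrt K .$$
Therefore $(\Phi^*)^2\le8\sqrt K\ln(K+1)A^2$. Lemma 1 loses a factor of $2$, and $2\sqrt8<6$.

All gains at step $t$ can be read from $UP_tU^\top$ in $O(D^2)$ operations. This matrix changes by a rank-one update at each step, which gives the stated cost. ∎

Alternating updates of $Q$ and $R$ never decrease $\Phi$. Started from Algorithm 1, the usual rotation iteration therefore inherits this guarantee.

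## VI. Conclusion

Up to constant factors in $\epsilon$, the $(1+\epsilon)$ rotation assumption is either vacuous or NP-hard to meet. For the alignment, a greedy method achieves the ratio $K^{1/4+o(1)}$, and under the planted clique conjecture this exponent cannot be lowered. Our hard graphs have small eigengaps. It remains open how the best ratio depends on the eigengap.

## Appendix A: Proof of Proposition 1(ii)

We use the following theorem of Feige [17]. Consider formulas with $n$ variables and $5n/3$ clauses, where each clause has three literals on distinct variables and each variable occurs in five clauses. For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

*1) Construction:* Put $\eta=(\gamma/60)^2$, $\lambda=15/\eta$ and $K=2n+1$. Give each variable its own coordinate plane in $\mathbb R^{2n}$. The matrix $Y$ has two kinds of rows.

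- Each variable has the rows $\lambda(1,0)$, $\lambda(0,1)$ and $\lambda(1,1)$ in its plane.
- Each clause has one row, the sum of three literal vectors. A positive literal is $(3,1)$ and a negative literal is $(1,3)$, in the plane of its variable.

In each plane, call $\{(3,1),(-1,3)\}/\sqrt{10}$ the *true basis* and $\{(1,3),(3,-1)\}/\sqrt{10}$ the *false basis*. With either basis, the three variable rows contribute $\lambda\sqrt{10}$. The largest projection of a literal vector on the basis is $\sqrt{10}$ if the literal is satisfied, and $0.8\sqrt{10}$ otherwise. A satisfiable formula therefore has
$$\Phi^*(Y)\ge\Phi_0:=\sqrt{10}\,(\lambda n+5n/3).$$

*2) Rigidity:* Fix any feasible pair and a variable $v$. Let row $k$ of $R_v\in\mathbb R^{K\times2}$ be the projection of $r_k$ on the plane of $v$, so that $R_v^\top R_v=I$. Let row $k$ of $M_v$ be the sum of those of $(1,0),(0,1),(1,1)$ whose rows have label $k$. The variable rows of $v$ contribute $\lambda\langle M_v,R_v\rangle\le\lambda\|M_v\|_*$.

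Over the five partitions of three vectors, $\|M_v\|_*$ takes the values $\sqrt{10}$, $\sqrt{10}$, $\sqrt8$, $1+\sqrt3$ and $2$. Call $v$ *good* if $\langle M_v,R_v\rangle\ge\sqrt{10}-\eta$. For good $v$, up to exchanging rows or coordinates, the nonzero rows of $M_v$ are
$$\begin{pmatrix}2&1\\0&1\end{pmatrix}=\frac1{\sqrt{10}}\begin{pmatrix}3&1\\-1&3\end{pmatrix}\cdot\frac1{\sqrt{10}}\begin{pmatrix}6&2\\2&4\end{pmatrix}.$$
Thus $M_v=O_vH_v$, where $H_v\succeq I/2$ and the two nonzero rows of $O_v$ form the true or the false basis. This assigns a truth value to $v$. Moreover,
$$\eta\ge\mathrm{Tr}H_v-\langle M_v,R_v\rangle=\tfrac12\mathrm{Tr}\big((R_v-O_v)H_v(R_v-O_v)^\top\big)\ge\tfrac14\|R_v-O_v\|_F^2 .$$
So $\|R_v-O_v\|_F\le\gamma/30$. Since $r_k$ is a unit vector, row $k$ of $O_v$ is nonzero for at most one good $v$.

*3) Gap:* Assign the bad variables arbitrarily. A clause with three good variables contributes at most $\sqrt{10}(1+\gamma/10)$, and at most $\sqrt{10}(0.8+\gamma/10)$ if it is violated.

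Any other clause contributes at most its norm $\sqrt{30}<0.8\sqrt{10}+3$. Each bad variable lies in five clauses and loses at least $\lambda\eta=15$ on its own rows, which pays for these extra terms. If every assignment violates a $\gamma$ fraction of the clauses, it follows that
$$\Phi^*(Y)\le\Phi_0-\sqrt{10}\cdot\frac{\gamma}{10}\cdot\frac{5n}3 .$$

*4) Embedding:* The matrix $Y$ has bounded entries and boundedly many nonzeros in each row and column, so $\|Y\|_2\le C_1$ for a constant $C_1$. Stack $T_0$ copies and divide by $C_1\sqrt{T_0}$. The result is a contraction with gap $\Omega(\sqrt{T_0}K)$. Choose the constant $T_0$ so that this gap is at least $7K$.

In Lemma 2 we then have $N'\le C_2K$ for a constant $C_2$, and the error is at most $3K$ for large $n$. The fair embedding has gap at least $\sqrt TK\ge\sqrt{DK/C_2}$. This proves the first claim with $c=1/(2\sqrt{C_2})$. Any polynomially bounded multiple $T$ of $S$ may be used, so the claim persists for large $D/K$.

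By (2), Assumption 1 implies $\Phi^*-\Phi\le\epsilon D$. The rescaled residual equals $2K-2\kappa\Phi$, so approximating it within $1+c$ implies $\Phi^*-\Phi\le c\sqrt{DK}$. The other two claims follow. ∎

## Appendix B: Proof of Proposition 2

Call $f:\{\pm1\}^{\mathcal E}\to[0,1]$ *efficient* if it is the acceptance probability of a randomized polynomial-time algorithm. Norms of functions are taken under $\mathbb P_0$.

Let $\mathsf N$ be the noise operator that keeps each coordinate with probability $\rho$ and resamples it otherwise. Then $\mathsf N\chi_H=\rho^{|H|}\chi_H$ and $\mathbb E_\tau\mathsf Nf=\mathbb E_{\rho\tau}f$. We use three forms of hypercontractivity [18, Ch. 9]:
$$\|\mathsf Nf\|_2\le\|f\|_{1+\rho^2},\qquad\|\mathsf Nf\|_4\le\|f\|_2\ \ (\rho^2\le\tfrac13),\qquad\|f^{\le d}\|_j\le(j-1)^{d/2}\|f^{\le d}\|_2\ \ (j\ge2). \tag{9}$$

**Lemma 3.** *Let $f$ be efficient and let $C>0$ be a constant. If $\mathbb E_\rho f\ge n^{-C}$ and $\mathbb E_0f\le n^{-C-1}$ for all large $n$, then Assumption 2 is false.*

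*Proof.* By permuting the vertices at random, we may assume that $f$ is invariant under relabeling. Under $\mathbb P_0$, Markov's inequality gives $\mathsf Nf(x)\le n^{-C}/4$ w.h.p.

Under $\mathbb P_1$, condition on the clique. The coordinates not inside it are uniform. As a function of them, $\mathsf Nf$ equals $\mathsf N\tilde f$, where $\tilde f\in[0,1]$ is the average of $f$ over the noisy clique coordinates. By invariance, $\tilde f$ has mean $\mu=\mathbb E_\rho f$. By (9),
$$\|\mathsf N\tilde f\|_2^2\le\mu^{2/(1+\rho^2)}\le\mu^2n^{2C\rho^2}=(1+o(1))\mu^2 .$$
Chebyshev's inequality gives $\mathsf Nf(x)\ge n^{-C}/2$ w.h.p. Sampling estimates $\mathsf Nf(x)$ within $n^{-C}/10$ in polynomial time, and so detects the clique. ∎

**Lemma 4.** *Let $f$ be efficient. If $|\mathbb E_\theta f-\mathbb E_0[\Lambda_\theta^{\le d}f]|\ge2n^{-2}$ for all large $n$, then Assumption 2 is false.*

*Proof.* Put $q=\mathsf Nf^{\le d}$ and $g=\mathsf Nf-q$. Since $\theta=\rho^2$, the hypothesis says that $|\mathbb E_\rho g|\ge2n^{-2}$.

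There are $O_d(n^v)$ sets $H$ with $|H|\le2d$ and $v(H)=v$. Hence (5) gives $\|\Lambda_\rho^{\le2d}\|_2^2=1+O(np^2)$. Since $q^2$ has degree at most $2d$, (9) yields
$$\mathbb E_\rho q^2=\mathbb E_0[\Lambda_\rho^{\le2d}q^2]\le\|\Lambda_\rho^{\le2d}\|_2\,\|q\|_4^2\le2 .$$
So $\mathbb E_\rho g^2\le6$, and Cauchy–Schwarz gives $2n^{-2}\le n^{-2}+\sqrt{6\,\mathbb P_\rho(|g|\ge n^{-2})}$. On the other hand, $\mathbb E_0g^2\le\rho^{2d}\le n^{-12}$. Therefore
$$\mathbb P_\rho(|g|\ge n^{-2})\ge n^{-4}/6,\qquad\mathbb P_0(|g|\ge n^{-2}/2)\le4n^{-8}.$$

The value $\mathsf Nf(x)$ and the polynomially many Fourier coefficients of $f^{\le d}$ can all be estimated by sampling. We can thus estimate $g(x)$ within $n^{-2}/4$ in polynomial time, with failure probability $2^{-n}$. Accept when the estimate has absolute value at least $3n^{-2}/4$. This test satisfies the hypothesis of Lemma 3 with $C=5$. ∎

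We now prove the proposition.

*1) One step:* From state $x$, a correction flips a given pair $e$ in the next step with probability
$$\frac{1-\nu}{|\mathcal E|}\cdot\frac{\bar\psi_e(x)_+}{\beta}=\nu\,\bar\psi_e(x)_+ .$$
Flipping $x_e$ changes the sign of $\bar\psi_e$. Starting from $\mathbb P_0$, flips of $e$ therefore change the density at $x$ by $\nu(-\bar\psi_e(x))_+-\nu\bar\psi_e(x)_+=-\nu\bar\psi_e(x)$. By (6), the density after one step is
$$1+\nu(\Lambda_\theta-1)-\nu\sum_e\bar\psi_e=1+\nu(\Lambda_\theta-\Lambda_\theta^{\le d})+\nu\sum_e(\psi_e-\bar\psi_e). \tag{10}$$

*2) Clipping:* Write $\psi_e=\theta p_2x_e+\phi_e$. The first term has absolute value at most $\beta/2$. Every $H$ occurring in $\phi_e$ contains $e$ and has at least two pairs, so
$$\|\phi_e\|_2^2\le\theta^4\sum_{v=3}^{2d}O_d(n^{v-2})\,p^{2v}\le\theta^2\beta^2$$
for large $n$. Clipping occurs only when $|\phi_e|>\beta/2$, and it changes $\psi_e$ by at most $|\phi_e|$. Hence $|\psi_e-\bar\psi_e|\le(\beta/2)|2\phi_e/\beta|^j$ for every $j\ge2$. By (9), the expectation of this bound is $O_{j,d}(\theta^j)$. A large constant $j$ gives $\sum_e\mathbb E_0|\psi_e-\bar\psi_e|\le n^{-3}$.

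*3) Telescoping:* Let $f$ be efficient and let $\mathsf M$ be the transition operator of one step. The function $\bar f=J^{-1}\sum_{t=0}^{J-1}\mathsf M^tf$ is efficient, since we can run a random number of steps and then apply $f$. By (10),
$$\mathbb E_{\mathbb Q}f-\mathbb E_0f=J\,\mathbb E_0[\mathsf M\bar f-\bar f]=J\nu\Big(\mathbb E_\theta\bar f-\mathbb E_0[\Lambda_\theta^{\le d}\bar f]+O(n^{-3})\Big).$$
We have $J\nu\le n/4$. If the left side is bounded away from zero, then $|\mathbb E_\theta\bar f-\mathbb E_0[\Lambda_\theta^{\le d}\bar f]|=\Omega(1/n)$. By Lemma 4, this contradicts Assumption 2. ∎

## Appendix C: Proof of Proposition 3

We first prove two lemmas about the matrix (7).

**Lemma 5.** *Under $\mathbb P_0$, w.h.p. $\|Y\|_2\le n\ln n$ and $\Phi^*(Y)=O(n^2\ln^{3/2}n)$.*

*Proof.* The diagonal entries of $Y^\top Y$ equal $m^2$, and each off-diagonal entry has second moment $m^2$. By Markov's inequality, $\|Y^\top Y-m^2I\|_F\le m^2\ln n$ w.h.p. This gives the first claim.

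Next we show that, w.h.p., all $\mathcal B\subseteq\mathcal V_2$ and $\mathcal T\subseteq\mathcal V_3$ with $1\le|\mathcal B|\le|\mathcal T|=t$ satisfy
$$\sum_{w\in\mathcal T}\Big(\sum_{j\in\mathcal B}x_{jw}\Big)^2\le16\,t\,|\mathcal B|\ln n. \tag{11}$$
The variables $\xi_w=|\mathcal B|^{-1/2}\sum_{j\in\mathcal B}x_{jw}$ are independent and $1$-sub-Gaussian, so $\mathbb Ee^{\xi_w^2/4}\le\sqrt2$. A fixed choice therefore fails with probability at most $2^{t/2}n^{-4t}$. There are at most $n^{2t}$ choices for each $t$, and a union bound proves (11).

Condition on the pairs between $\mathcal V_2$ and $\mathcal V_3$, and assume (11). Fix $\mathcal T$ of size $t$, signs $(\varepsilon_w)_{w\in\mathcal T}$, and a nonempty $\mathcal S\subseteq\mathcal V_1\times\mathcal V_2$ with $|\mathcal S|\le t$. Then
$$\sum_{w\in\mathcal T}\varepsilon_w\sum_{(i,j)\in\mathcal S}x_{iw}x_{jw}$$
is a weighted sum of the independent signs $x_{iw}$. Applying (11) to each set $\{j:(i,j)\in\mathcal S\}$ bounds its variance by $16t^2\ln n$. By Hoeffding's inequality, it exceeds $12t^{3/2}\ln n$ with probability at most $n^{-4.5t}$. There are at most $n^{3t}$ choices of $(\mathcal T,\varepsilon,\mathcal S)$. So w.h.p. the bound $12t^{3/2}\ln n$ holds for all choices and all $t$.

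Now let $\mathcal S$ have any size, and put $z=\sum_{(i,j)\in\mathcal S}y_{ij}$. For $t\le m$, let $\mathcal T$ index the $t$ coordinates of $z$ largest in absolute value, and let $\varepsilon$ be their signs. Split $\mathcal S$ into at most $(|\mathcal S|+n)/t$ pieces of size at most $t$. Summing over the pieces shows that the $t$-th largest absolute coordinate of $z$ is at most $12(|\mathcal S|+n)\ln n/\sqrt t$. Hence
$$\|z\|=O\big((|\mathcal S|+n)\ln^{3/2}n\big).$$
The alignment of any pair is at most the sum of these norms over its $K\le n$ clusters, whose sizes add up to $m^2$. ∎

**Lemma 6.** *Under $\mathbb Q$, w.h.p. either $\|Y\|_2>n\ln n$ or $\Phi^*(Y)\ge n^{9/4-7\alpha}$.*

*Proof.* Condition on which steps are plantings. W.h.p. their number $\ell$ lies in $[n/5,m]$. The planted sets $\mathcal A_1,\dots,\mathcal A_\ell$ are independent and uniform. Put $\mathcal A_l^a=\mathcal A_l\cap\mathcal V_a$ and $\zeta_l=\mathbf 1_{\mathcal A_l^3}-p\mathbf 1\in\mathbb R^m$.

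*1) The planted sets:* The following three statements hold w.h.p.

- All $|\mathcal A_l^a|\ge s/4$, by Hoeffding's inequality for sampling without replacement.
- No vertex pair lies in more than $\omega=\lceil2/\alpha\rceil$ planted sets, because $n^2(np^2)^\omega\to0$.
- The matrix $Z=[\zeta_1,\dots,\zeta_\ell]$ satisfies $\|Z\|_2\le\sqrt s\ln n$.

For the last statement, we use the matrix Chernoff bound [19]. If $X_l$ are independent positive semidefinite $m\times m$ matrices with $\|X_l\|_2\le a$ and $\|\sum_l\mathbb EX_l\|_2\le\mu$, then $\Pr(\|\sum_lX_l\|_2\ge t)\le m(e\mu/t)^{t/a}$ for $t\ge e\mu$. Here $\|\zeta_l\|^2\le2s$ and
$$\mathbb E\zeta_l\zeta_l^\top=(p-p_2)I+(p_2-p^2)\mathbf 1\mathbf 1^\top\preceq pI .$$
So we may take $X_l=\zeta_l\zeta_l^\top$, $a=2s$, $\mu=s$ and $t=s\ln^2n$.

*2) The plantings survive:* Condition also on planted sets with these properties. We claim that w.h.p. the final graph satisfies
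$$\sum_{i\in\mathcal A_l^a}x_{iw}\ge\theta s/16\qquad\text{for all }l,\ a\in\{1,2\},\ w\in\mathcal A_l^3. \tag{12}$$
Fix $l,a,w$. Let $\tilde x_{iw}=1$ if the pair was $+1$ initially or was set by the $l$-th planting, and let $\tilde x_{iw}=-1$ otherwise. For $i\in\mathcal A_l^a$, these variables are independent with mean $\theta$. Their sum is at least $\theta s/8$, except with probability $e^{-\theta^2s/32}$.

Plantings never decrease a coordinate, so a pair that no correction visits ends with $x_{iw}\ge\tilde x_{iw}$. The visited pairs are chosen independently of the state. The number of visits to the pairs in (12) is therefore binomial, with mean at most
$$Js/|\mathcal E|=O(n\beta s)=O(\theta s\cdot np^2)=o(\theta s).$$
By Chernoff's bound, this number is at most $\theta s/32$, except with probability $2^{-\theta s/32}$. Each visited pair lowers the sum by at most $2$. Since $\theta^2s\ge n^{1/3}$, a union bound proves (12).

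*3) Alignment:* By (12), for every $l$,
$$\sum_{(i,j)\in\mathcal A_l^1\times\mathcal A_l^2}\langle y_{ij},\mathbf 1_{\mathcal A_l^3}\rangle=\sum_{w\in\mathcal A_l^3}\Big(\sum_{i\in\mathcal A_l^1}x_{iw}\Big)\Big(\sum_{j\in\mathcal A_l^2}x_{jw}\Big)\ge\frac{\theta^2s^3}{1024}.$$
Suppose that $\|Y\|_2\le n\ln n$. Then $\|Y\mathbf 1\|_1\le m^{3/2}\|Y\|_2\le n^{5/2}\ln n$. Each row occurs in at most $\omega$ of the sums above, so
$$\sum_{i,j}\max_l\langle y_{ij},\zeta_l\rangle_+\ge\frac{\ell\theta^2s^3}{1024\,\omega}-p\|Y\mathbf 1\|_1=\Omega(n^{5/2-7\alpha}).$$
Apply Lemma 1 to $Z/(\sqrt s\ln n)$, padded with zeros to size $K\times K$. This gives $\Phi^*(Y)=\Omega(n^{9/4-6.5\alpha}/\ln n)$, which exceeds $n^{9/4-7\alpha}$ for large $n$. ∎

We now prove the proposition. Suppose that the stated algorithm exists. By taking the median of repeated runs, we may assume that it succeeds w.h.p. Set $\alpha=\delta/9$, and test a graph $x$ as follows.

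Form $Y$ by (7), and accept if $\|Y\|_2>n\ln n$. Otherwise apply Lemma 2 to $Y/(n\ln n)$ with $T=S$. This gives a fair embedding $U$ with $D=S(K^2-1)$ and
$$\Phi^*(U)=\sqrt S\,\frac{\Phi^*(Y)}{n\ln n}+O(n).$$
Accept if the algorithm's estimate of $\Phi^*(U)$ is at least $n^{1+\alpha}$.

Under $\mathbb P_0$, Lemma 5 shows that w.h.p. the norm check does not trigger and $\Phi^*(U)=O(n\ln n)$. So the test rejects w.h.p.

Under $\mathbb Q$, Lemma 6 shows that w.h.p. either the norm check accepts or $\Phi^*(U)\ge n^{5/4-8\alpha}$. In the latter case, since $K\le n$, the estimate is at least $n^{1+\delta-8\alpha}=n^{1+\alpha}$. So the test accepts w.h.p., contradicting Proposition 2. ∎

## References

[1] S. X. Yu and J. Shi, "Multiclass spectral clustering," *ICCV*, 2003.

[2] J. Huang, F. Nie, and H. Huang, "Spectral rotation versus k-means in spectral clustering," *AAAI*, 2013.

[3] X. Zhang and Q. Wang, "A unified framework for fair spectral clustering with effective graph learning," arXiv:2311.13766, 2023.

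[4] M. Kleindessner, S. Samadi, P. Awasthi, and J. Morgenstern, "Guarantees for spectral clustering with fairness constraints," *ICML*, 2019.

[5] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, 2015.

[6] A. Damle, V. Minden, and L. Ying, "Simple, direct and efficient multi-way spectral clustering," *Inf. Inference*, 2019.

[7] A. K. Sinop, "How to round subspaces: A new spectral clustering algorithm," arXiv:1503.00827, 2015.

[8] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Math. Program. Stud.*, 1978.

[9] S. B. Hopkins and S. Tiegel, "Algorithms with polynomially-improved approximation factors for the 2→q norm, and applications," arXiv:2605.25303, 2026.

[10] M. Jerrum, "Large cliques elude the Metropolis process," *Random Struct. Algorithms*, 1992.

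[11] L. Kučera, "Expected complexity of graph partitioning problems," *Discrete Appl. Math.*, 1995.

[12] S. Hirahara and N. Shimizu, "Planted clique conjectures are equivalent," *STOC*, 2024.

[13] A. Nagda and P. Raghavendra, "On optimal distinguishers for planted clique," *FOCS*, 2025.

[14] M. Mosievskiy and L. Reyzin, "Multiple planted structures below √n: An SoS integrality gap and an SQ lower bound," arXiv:2604.07278, 2026.

[15] P. Berman and G. Schnitger, "On the complexity of approximating the independent set problem," *Inf. Comput.*, 1992.

[16] M. Rudelson, "Row products of random matrices," *Adv. Math.*, 2012.

[17] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[18] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
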